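# The price of exploration in near-continuous time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward Reinforcement Learning along one trajectory of a non-linear system on $\mathbb R^d$, with interactions arriving at frequency $\varepsilon^{-1}$. The known regret bound for this problem scales with the eluder dimension of the model class, which can be exponential in $d$ even for simple classes. We determine the cost of exploration when nothing is assumed about this dimension. We take a drift which contracts the Euclidean norm, well-conditioned Gaussian noise, a known bounded Lipschitz reward, and $2\le k\le e^d$ actions. For any class of such drifts which contains the true one and has covering number $\mathcal N$, optimism with an exact planner has regret $e^{O(\Lambda)}\sqrt{T\log\mathcal N}$ up to logarithmic factors, where
$$\Lambda=\frac{\log k}{\varepsilon}\,\log\Big(1+\varepsilon\sqrt{d/\log k}\Big).$$
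For $d\le k\le e^{cd}$, we prove a lower bound of order $\min\{T,e^{\Omega(\Lambda)}\sqrt T\}$ at every frequency. With $k=d$ actions, the worst-case price of exploration is thus $\exp\Theta(\log^2d)$ in discrete time and $\exp\Theta(\sqrt{d\log d})$ as $\varepsilon\downarrow0$. For finite classes, we also show that repeating random actions and fitting one regression yields a near-optimal policy, with the same exponent up to a factor $\log^3d$.

## 1 Introduction

An agent that controls an unknown system must visit the states at which the plausible models disagree. In Reinforcement Learning (RL) with a general model class, this task can be far harder than estimation, since a single trajectory has to search a large state space. We ask how hard it is for a stable, noisy system, and how the answer depends on the frequency at which the agent acts.

**Near-continuous time.** Croissant, Abeille and Bouchard [1] model interactions by a Poisson clock of intensity $\varepsilon^{-1}$, with dynamics that become a diffusion as $\varepsilon\downarrow0$. Under Lipschitz and contraction assumptions, they obtain regret $\tilde O(\sqrt{d_E\,T\log\mathcal N})$, plus a term due to approximate planning. The covering number $\mathcal N$ pays for estimation, and the eluder dimension $d_E$ of [2] pays for exploration.

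**Learning non-linear systems.** The eluder dimension is already exponential in $d$ for a single ReLU unit [3], and other approaches also restrict the problem. The bounds of [4, 5] depend on the information gain of a kernel. Those of [6] rest on partitions of the state-action space. The logarithmic regret of [7] is uniform in the step size, under regularity and self-exploration conditions. We know of no earlier bound for arbitrary classes of contractive drifts that is both sub-exponential in $d$ and uniform in $\varepsilon$.

**Exploration by the noise.** Non-degenerate noise is known to help value function approximation [8]. For exploration, the relevant quantity is the *coverability* of Xie et al. [9]: the least mass of a measure that dominates the law of the state under every policy. Direct estimates of it are poor here. Counting action sequences gives a bound which diverges as $\varepsilon\downarrow0$. A volume argument costs $e^{O(d)}$. So does Girsanov's theorem, because two actions may differ in drift by order $\sqrt d$.

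For a static family of shifted Gaussians, McMullen and Vitale [10, 11] bound the logarithm of the analogous mass by the Gaussian width of the shifts; see also [12]. Our main tool extends their inequality to non-linear systems under feedback.

**Repeating actions.** Independent random actions average out at high frequency [13]. A common remedy is to repeat each action for several steps [14, 15]. Our analysis gives a holding time with a worst-case guarantee.

In this work, we find the order of the exponent in the minimax regret, jointly in the dimension, the number of actions and the frequency. The upper bound holds for Euclidean contractions with $k\le e^d$ actions, and has a version for continuous actions that enter the drift affinely. The matching lower bound holds for $d\le k\le e^{cd}$ actions. In that range, raising the frequency makes exploration harder until $\varepsilon^{-1}$ reaches $\sqrt{d/\log k}$. The exponent then stays of order $\sqrt{d\log k}$. All our results are statistical: we assume exact regression and planning.

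## 2 Setting

**State dynamics.** Let $\varepsilon\in(0,1]$. Interactions take place at the arrivals of a Poisson process $(N_t)$ of intensity $\varepsilon^{-1}$. At the $n$-th interaction, the agent sees $X_n\in\mathbb R^d$, plays $a_n\in\mathbb A$, and earns $\varepsilon r(X_n,a_n)$. The state then moves to
$$X_{n+1}=X_n+\varepsilon\mu_{\theta^*}(X_n,a_n)+\sqrt\varepsilon\,\Sigma\xi_{n+1}.$$
The marks $\xi_n$ are i.i.d. standard Gaussian vectors, independent of the clock. Unless stated otherwise, $X_0=0$. A *control* chooses each action from the past, possibly at random.

**Reinforcement learning problem.** The agent knows $r$, $\Sigma$, $\varepsilon$, the horizon $T$, and a class $(\mu_\theta)_{\theta\in\Theta}$ with $\theta^*\in\Theta$. The *gain* of a control is $\liminf_{t\to\infty}t^{-1}\mathbb E\sum_{n=1}^{N_t}\varepsilon r(X_n,a_n)$. We write $\rho^*_\theta$ for the best gain in model $\theta$.

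**Definition 2.1.** The regret at time $T$ is $\mathcal R_T=T\rho^*_{\theta^*}-\sum_{n=1}^{N_T}\varepsilon r(X_n,a_n)$.

### 2.1 Working Assumptions

Fix $L\ge1$ and $\mathfrak c\in(0,1)$. Constants $C,c>0$ depend only on $(L,\mathfrak c)$, and never on $d$, $k$ or $\varepsilon$. Norms are Euclidean or operator norms, and $\mathcal B(R)$ is the closed ball of radius $R$ at the origin. The Gaussian width of a bounded set $S$ is $w(S)=\mathbb E\sup_{x\in S}\langle x,g\rangle$, with $g$ standard Gaussian.

**Assumption 1.** The maps $r$ and $\mu_\theta$ are continuous, $|r|\le L$, and $r$ is $L$-Lipschitz in $x$. Moreover $\|\Sigma\|,\|\Sigma^{-1}\|\le L$, and $\|\mu_\theta(0,a)\|\le L\sqrt d$ for all $(\theta,a)$.

**Assumption 2.** For all $(\theta,a)$, the map $x\mapsto f_\theta(x,a):=x+\mu_\theta(x,a)$ is $(1-\mathfrak c)$-Lipschitz.

This is the contraction condition of [1] with the Euclidean norm as Lyapunov function. The norms $\|\cdot\|_P$ of their linear example reduce to it by a change of coordinates. We do not treat other Lyapunov functions.

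**Assumption 3.** One of the following holds.

- **(F)** The set $\mathbb A$ has $k$ elements, with $2\le k\le e^d$. We then set
$$\Lambda=\varepsilon^{-1}\log k\cdot\log\big(1+\varepsilon\sqrt{d/\log k}\big).$$
- **(A)** The set $\mathbb A\subset\mathbb R^k$ is compact, each $\mu_\theta$ is affine in $a$, and $\|\mu_\theta(x,a)-\mu_\theta(x,a')\|\le2L(\sqrt d+\|x\|)\|a-a'\|$ on $\mathbb A$. We then set
$$\Lambda=w(\mathbb A)\big(\sqrt d+w(\mathbb A)\big).$$

In case (F), we identify the actions with the basis vectors of $\mathbb R^k$. The conditions of (A) then hold automatically, and $w(\mathbb A)\le\sqrt{2\log k}$.

## 3 Main results

Our algorithm follows the optimistic protocol of [1], but plans exactly and updates periodically. Periodic updates were suggested, without analysis, in the conclusion of [1].

Given $T\ge2$ and $\delta\in(0,1)$, put $\ell=\log(2dT/\delta)$ and $R=C_1\sqrt{d+\ell}$. Let $\Theta_0\subset\Theta$ be a smallest $1/T$-cover of the drifts for the uniform norm on $\mathcal B(R)\times\mathbb A$, and let $\mathcal N=|\Theta_0|$.

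**Learning.** With $\beta=C_2(\ell+\log\mathcal N)$, define
$$\mathcal L_n(\theta)=\frac1\varepsilon\sum_{i<n}\|X_{i+1}-X_i-\varepsilon\mu_\theta(X_i,a_i)\|^2,\qquad \mathcal C_n=\Big\{\theta\in\Theta_0:\mathcal L_n(\theta)\le\min_{\Theta_0}\mathcal L_n+\beta\Big\}.$$
Here $C_1$ and $C_2$ are large enough constants, chosen in this order.

**Lazy updates.** Let $p=\lceil\sqrt T\rceil$ and $m=\lceil H(R)/\varepsilon\rceil$, where $H(R)=O(\log 2R)$ is given by Proposition 4.3. An episode consists of $p$ blocks of $m$ interactions.

**Planning.** We write $\pi_\theta$ for the optimal Markov policy of model $\theta$, given by Proposition 4.2.

> **Algorithm 1.** For $j=0,1,\dots$, choose $\theta_j\in\operatorname{argmax}_{\theta\in\mathcal C_{jpm}}\rho^*_\theta$, and play $a_n=\pi_{\theta_j}(X_n)$ for $jpm\le n<(j+1)pm$.

**Theorem 3.1.** Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies
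$$\mathcal R_T\le Ck\sqrt d\,\ell^3\,e^{C\Lambda}\sqrt{T\log(2\mathcal N)}.$$

In case (F), the factor $k\sqrt d$ can be absorbed in $e^{C\Lambda}$. In case (A), with $\mathbb A$ inside the unit ball and $k\le d$, the exponent is $O(\sqrt{dk})$.

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1]$, $T\ge2$ and $2\le d\le k\le e^{cd}$. There is a problem with $k$ actions and $\log|\Theta|\le d$, satisfying Assumptions 1 and 2 with $L=1$ and $\mathfrak c=1/4$, on which every algorithm has
$$\max_{\theta^*\in\Theta}\mathbb E\,\mathcal R_T\ge c\min\big\{T,\;e^{c\Lambda}\sqrt T\big\},$$
with $\Lambda$ as in (F).

These instances have $\mu_\theta(0,a)=0$, so they also meet the growth condition of [1] with an absolute constant. Since rewards are bounded, Theorem 3.1 with $\delta=T^{-2}$ bounds the expected regret too. For $d\le k\le e^{cd}$, the worst-case factor in front of $\sqrt T$ is therefore as follows, up to powers of $\log T$.

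| Frequency | Price of exploration |
|---|---|
| $\varepsilon=1$ | $\exp\Theta\big(\log k\cdot\log(d/\log k)\big)$ |
| any $\varepsilon\in(0,1]$ | $\exp\Theta(\Lambda)$ |
| $\varepsilon\le\sqrt{\log k/d}$ | $\exp\Theta\big(\sqrt{d\log k}\big)$ |

Our last result dispenses with optimism. In case (F), the *holding control* draws an action uniformly, plays it for $s=\lceil\varepsilon^{-1}\sqrt{\log k/d}\,\rceil$ interactions, and draws again. It ignores both the state and the model class.

**Theorem 3.3.** Suppose that Assumptions 1, 2 and 3(F) hold, that $\Theta$ is finite, and that $\eta\in[e^{-d},1]$. Run the holding control for $N=\lceil T/\varepsilon\rceil$ interactions, where
$$T\ge\exp\big(C\Lambda\log^3(2d)\big)\,\eta^{-4}\log(2|\Theta|),$$
and let $\hat\theta$ minimise $\mathcal L_N$ over $\Theta$. With probability at least $1-e^{-d}$, for every reward satisfying Assumption 1, the policy $\pi_{\hat\theta}$ has gain at least $\rho^*_{\theta^*}-\eta$ in the true system.

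## 4 Ideas of the Proof

Assumptions 1–3 are in force throughout this section.

### 4.1 Stability and Planning

We need versions of two results of [1, 16] in which the dependence on $d$ is explicit.

**Proposition 4.1.** For every control started at $x$, and all $n\ge0$, $t\ge1$ and $\delta\in(0,1)$, we have $(\mathbb E\|X_n\|^t)^{1/t}\le C(\|x\|+\sqrt{d+t})$. With probability at least $1-\delta$,
$$\max_{i\le n}\|X_i\|\le C\Big(\|x\|+\sqrt{d+\log((2+\varepsilon n)/\delta)}\Big).$$

**Proposition 4.2.** Let $L_W=L/\mathfrak c$. For each $\theta$, there is an $L_W$-Lipschitz function $W_\theta$ such that
$$\varepsilon\rho^*_\theta+W_\theta(x)=\max_{a\in\mathbb A}\big\{\varepsilon r(x,a)+\mathbb E\,W_\theta(x+\varepsilon\mu_\theta(x,a)+\sqrt\varepsilon\,\Sigma\xi)\big\}.$$
A measurable maximiser $\pi_\theta$ exists and is optimal in model $\theta$.

### 4.2 Coverage

The following result is the core of the paper. It involves only the true system.

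**Proposition 4.3.** There is a constant $C_H\ge2$ with the following property. Let $R\ge\sqrt d$ and $\varepsilon n\ge H(R):=C_H\log(2R)$. There is a measure $\nu^{(n)}$ on $\mathbb R^d$, of mass at most $Ce^{C\Lambda}$, which dominates the law of $X_n$ under every control started anywhere in $\mathcal B(R)$.

Girsanov's theorem, applied directly, cancels each drift increment at once. We instead spread its cancellation over all the remaining noise, as in coupling by change of measure [17]. After this change of variables, all action sequences lead to the same final state.

A transport inequality then bounds the logarithm of the required mass by the Gaussian widths of the sets of reachable drifts. These widths obey a linear recursion, as they do across the layers of a neural network [18]. Per unit of time, contraction removes a fixed fraction of the width, while the choice of an action adds $O(\sqrt d\,w(\mathbb A))$.

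For Theorem 3.3, we approximate arbitrary action sequences by piecewise constant ones, using Maurey's sampling argument [19].

**Proposition 4.4.** Assume (F), fix $C_0\ge1$, and let $R=C_0\sqrt d$. There is $K\le\exp(C\Lambda\log^3(2d))$, where $C$ may depend on $C_0$, with the following property. Let $H(R)\le\varepsilon n\le2H(R)+4$, $x,x'\in\mathcal B(R)$, $a\in\mathbb A$ and $\alpha\in[e^{-C_0d},1]$. For every control and every measurable $\phi:\mathbb R^d\to[0,1]$,
$$\mathbb E_x\,\phi(X_n)\le2\alpha+\frac K\alpha\,\mathbb E^{\rm hold}_{x'}\big[\phi(X_n)\mathbf 1_{\{a_n=a\}}\big].$$

### 4.3 Regret Decomposition

As in [1], optimism bounds the regret by the prediction errors of the selected models along the trajectory. Seen from one block earlier, the occupation measure of each block is dominated by one fixed measure. We then run a potential argument separately at each state and integrate it against that measure, following [9]. This step replaces the eluder dimension.

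### 4.4 Lower Bound

Each action pushes the state in its own direction, with a force of order $\sqrt d$. By cycling, the agent can keep about $\Lambda/\log k$ chosen directions above the noise level at once. The unknown parameter is a list of that many directions, and the reward improves only when all of them are raised. A typical state tests a fraction $e^{-\Omega(\Lambda)}$ of the lists. The agent therefore faces the equivalent of a bandit with $e^{\Omega(\Lambda)}$ arms.

## 5 Conclusion

For contractive systems with non-degenerate noise, the worst-case cost of exploring with an arbitrary model class is $e^{\Theta(\Lambda)}$ when there are $d\le k\le e^{cd}$ actions. At high frequency, $\Lambda$ is of the order of the geometric mean of $d$ and $\log k$. Three questions remain.

**Few actions.** Theorem 3.2 needs $k\ge d$. We do not claim that Theorem 3.1 is tight for a bounded number of actions, or in case (A).

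**Stability.** The width recursion relies on a Gaussian comparison which is specific to Euclidean contraction. General Lyapunov functions would need another argument.

**Computation.** Theorem 3.3 uses one regression and one planning call, but it has a worse dependence on the accuracy and loses logarithmic factors in the exponent. We do not know whether the bound of Theorem 3.1 can be reached without optimism.

# Appendices

## A Preliminaries

### A.1 Organisation and notation

This appendix collects standard tools and proves Propositions 4.1 and 4.2. Appendix B proves Proposition 4.3. Appendices C and D prove Theorems 3.1 and 3.2. Appendix E proves Proposition 4.4 and Theorem 3.3.

The clock is independent of the marks, so we may condition on it. Let $\mathcal F_n$ be generated by the clock and $(X_0,a_0,\dots,a_{n-1},X_n)$. We write
$$f=f_{\theta^*},\qquad e_\theta=\|\mu_\theta-\mu_{\theta^*}\|,\qquad q=1-\varepsilon,\qquad\lambda=1-\mathfrak c\varepsilon/2,$$
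with the convention $0^0=1$. Then
$$X_{n+1}=qX_n+\varepsilon f(X_n,a_n)+\sqrt\varepsilon\,\Sigma\xi_{n+1},\qquad\|f(x,a)\|\le L\sqrt d+(1-\mathfrak c)\|x\|.\tag{1}$$
In case (F), put $y=\sqrt{d/\log k}\ge1$. Concavity of the logarithm gives
$$\Lambda\ge c\min\{y,\varepsilon^{-1}\}\log k,\qquad\Lambda\ge\log k\cdot\log(1+y)\ge c\log(2dk).\tag{2}$$
For the last inequality, distinguish $\log k\le\sqrt d$ from $\log k>\sqrt d$.

### A.2 Tools

**(T1) Sudakov–Fernique** [20, Thm. 7.2.11]. If $\|u_t-u_{t'}\|\le\|v_t-v_{t'}\|$ for all indices $t,t'$, then $w(\{u_t\})\le w(\{v_t\})$. Also, $w$ is non-negative, translation invariant, and additive over Minkowski sums and Cartesian products.

**(T2) Triangular transport** [21]. Let $\mathbb Q$ have finite relative entropy with respect to the standard Gaussian measure $\mathbb G$ on $(\mathbb R^d)^n$. There are $g\sim\mathbb G$ and $\zeta\sim\mathbb Q$ such that each $\zeta_j$ is a function of $(g_1,\dots,g_j)$ and $\mathbb E\|\zeta-g\|^2\le2\,\mathrm{KL}(\mathbb Q\|\mathbb G)$. This is Talagrand's one-dimensional inequality applied to successive conditional laws.

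**(T3) Martingale bounds.** For predictable vectors $u_j$, with probability at least $1-\delta$, for all $n$,
$$\sum_{j\le n}\langle u_j,\xi_j\rangle\le\tfrac12\sum_{j\le n}\|u_j\|^2+\log(1/\delta).$$
For adapted $Y_j\in[0,1]$ with conditional means $\bar Y_j$, with probability at least $1-2\delta$, all partial sums satisfy
$$\sum Y_j\le2\sum\bar Y_j+\log(1/\delta),\qquad\sum\bar Y_j\le2\sum Y_j+2\log(1/\delta).$$
These follow from Ville's inequality, using $e^t\le1+2t$ and $e^{-t}\le1-t/2$ on $[0,1]$.

**Lemma A.1.** Suppose that non-negative numbers satisfy
$$z_i\le A'+q^iA+\sum_{l<i}\varepsilon q^{i-1-l}\big((1-\tfrac{\mathfrak c}2)z_l+b_l\big).$$
Then $z_i\le2A'/\mathfrak c+\lambda^iA+\sum_{l<i}\varepsilon\lambda^{i-1-l}b_l$.

*Proof.* The right-hand side $\bar z_i$ of the hypothesis satisfies $\bar z_0=A'+A$ and $\bar z_{i+1}\le\lambda\bar z_i+\varepsilon(A'+b_i)$. Iterate. ∎

### A.3 Stability and planning

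*Proof of Proposition 4.1.* Let $G_n=\sqrt\varepsilon\,\Sigma\sum_{j\le n}q^{n-j}\xi_j$, a centred Gaussian vector with covariance at most $L^2I$. Unrolling (1) gives
$$\max_{i\le n}\|X_i\|\le\mathfrak c^{-1}\Big(\|x\|+L\sqrt d+\max_{i\le n}\|G_i\|\Big).$$
By Minkowski's inequality, the same holds with each random norm replaced by its $L^t$ norm. This proves the first claim.

On a window of $\lceil1/\varepsilon\rceil$ steps starting at $i$, summation by parts gives
$$\max_l\|G_{i+l}\|\le\|G_i\|+2\max_l\Big\|\sqrt\varepsilon\,\Sigma\sum_{j\le l}\xi_{i+j}\Big\|.$$
Lévy's maximal inequality, Gaussian concentration and a union bound over windows give the second claim. ∎

*Proof of Proposition 4.2.* The map $x\mapsto x+\varepsilon\mu_\theta(x,a)$ is $(1-\mathfrak c\varepsilon)$-Lipschitz. The Bellman operator with discount $\alpha<1$ therefore preserves bounded $L_W$-Lipschitz functions. Its fixed point $V_\alpha$ is $L_W$-Lipschitz, with $(1-\alpha)|V_\alpha|\le\varepsilon L$.

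Along a sequence $\alpha\uparrow1$, the functions $V_\alpha-V_\alpha(0)$ converge locally uniformly and $(1-\alpha)V_\alpha(0)$ converges. By dominated convergence, the limits solve the stated equation. Continuity and compactness give a measurable maximiser. Summing the equation along a trajectory, and using that $\mathbb E\|X_n\|$ is bounded, identifies the constant with $\varepsilon\rho^*_\theta$ and proves optimality. ∎

Let $P$ be the true transition kernel. Since $W_\theta$ is Lipschitz, the quantity
$$\varepsilon r(x,a)+PW_\theta(x,a)-W_\theta(x)-\varepsilon\rho^*_\theta\tag{3}$$
is at most $\varepsilon L_We_\theta(x,a)$ for every $a$. It is at least $-\varepsilon L_We_\theta(x,a)$ when $a=\pi_\theta(x)$.

## B Coverage of the State Process

We prove Proposition 4.3. Write $w=w(\mathbb A)$, and set
$$\gamma_j=\sqrt\varepsilon\,q^{n-j}\quad(1\le j\le n),\qquad\sigma_i^2=\sum_{j=i+1}^n\gamma_j^2\quad(0\le i\le n).$$
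Then $\sigma_i^2=(1-q^{2(n-i)})/(2-\varepsilon)$, so
$$\tfrac14\min\{1,\varepsilon(n-i)\}\le\sigma_i^2\le\min\{1,\varepsilon(n-i)\}.\tag{4}$$
Let $\kappa_i=\varepsilon q^{n-1-i}/\sigma_i$ for $i<n$. Since $q\le\lambda^2$ and $\lambda\ge1/2$,
$$\sum_{i<n}\kappa_i\lambda^{-(n-i)}\le C\sum_{j\ge1}\varepsilon e^{-\mathfrak c\varepsilon j/2}\big(1+(\varepsilon j)^{-1/2}\big)\le C.\tag{5}$$
We choose $C_H$ so that $\varepsilon n\ge H(R)$ implies $R^2(1+\varepsilon n)\lambda^n\le1$. Note that $\sigma_0\ge1/2$.

### B.1 A change of variables

A *scenario* is a point $\omega=(x,a_0,\dots,a_{n-1})$ of $\mathcal B(R)\times\mathbb A^n$. Given $\omega$ and $\zeta\in(\mathbb R^d)^n$, define recursively $x_0=x$, $f_i=f(x_i,a_i)$, and
$$u_j=\gamma_j\Sigma^{-1}\Big(\frac{q^n}{\sigma_0^2}\,x+\sum_{i<j}\frac{\varepsilon q^{n-1-i}}{\sigma_i^2}f_i\Big),\qquad x_j=qx_{j-1}+\varepsilon f_{j-1}+\sqrt\varepsilon\,\Sigma(\zeta_j-u_j).\tag{6}$$
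With $Y_i=\sqrt\varepsilon\,\Sigma\sum_{j\le i}q^{i-j}\zeta_j$, we have
$$x_i=Y_i+q^i\frac{\sigma_i^2}{\sigma_0^2}\,x+\sum_{l<i}\varepsilon q^{i-1-l}\frac{\sigma_i^2}{\sigma_l^2}f_l.\tag{7}$$
Indeed, $\sqrt\varepsilon\,q^{i-j}q^{n-1-l}=\gamma_jq^{i-1-l}$ for $l<j\le i$. The coefficient of $f_l$ in $x_i$ is therefore $\varepsilon q^{i-1-l}(1-\sigma_l^{-2}\sum_{l<j\le i}\gamma_j^2)$, as claimed. The coefficient of $x$ is computed in the same way. Since $\sigma_n=0$, we get $x_n=Y_n$ in every scenario.

Consider a deterministic control, compute $u_j$ along its trajectory, and put $\zeta_j=\xi_j+u_j$. Then $x_i=X_i$ for all $i$, and $u_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$. The law of $\zeta$ thus has density
$$\exp\big(\langle u,\zeta\rangle-\tfrac12\|u\|^2\big)\tag{8}$$
with respect to $\mathbb G$. For a compact set $\Omega$ of scenarios, let
$$F_\Omega(\zeta)=\max_{\omega\in\Omega}\big\{\langle u,\zeta\rangle-\tfrac12\|u\|^2\big\}.$$
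When $\Omega$ contains all scenarios, the measure $\nu^{(n)}(S)=\int\mathbf 1_S(Y_n)e^{F_\Omega}\,d\mathbb G$ dominates the law of $X_n$. This extends to randomised controls by averaging. It remains to bound its mass.

Fix $0\le t\le n$, and let $\Omega$ be the set of scenarios whose last $t$ actions have prescribed values. We will show that
$$\log\int e^{F_\Omega}d\mathbb G\le C\Big(1+\frac w{\sqrt d}+\mathbf 1_{\{t<n\}}\lambda^tw(\sqrt d+w)\Big).\tag{9}$$

### B.2 From mass to Gaussian width

For $M>0$, let $\mathbb Q$ have density $e^{\min(F_\Omega,M)}/Z_M$ with respect to $\mathbb G$. This density is bounded, and $u$ and the $x_i$ grow at most linearly in $\zeta$. All expectations below are therefore finite.

Take $(g,\zeta)$ from (T2) and put $v=\zeta-g$. Since $\log Z_M=\mathbb E_{\mathbb Q}\min(F_\Omega,M)-\mathrm{KL}(\mathbb Q\|\mathbb G)$,
$$\log Z_M\le\mathbb E\big[F_\Omega(\zeta)-\tfrac12\|v\|^2\big]=\mathbb E\max_\Omega\big\{\langle u,g\rangle-\tfrac12\|u-v\|^2\big\}.$$
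Let $U=\min_\Omega\|u-v\|$. By Jensen's inequality,
$$\log Z_M\le\mathbb E\max_\Omega\langle u,g\rangle-\tfrac12(\mathbb EU)^2.\tag{10}$$

Put $\bar g_i=\sigma_i^{-1}\sum_{j>i}\gamma_jg_j$. Exchanging the order of summation gives
$$\langle u,g\rangle=\frac{q^n}{\sigma_0}\langle\Sigma^{-1}x,\bar g_0\rangle+\sum_{i<n}\kappa_i\langle\Sigma^{-1}f_i,\bar g_i\rangle.$$
The random sets $K_i=\{x_i:\omega\in\Omega\}$ and $D_i=\{f_i:\omega\in\Omega\}$ depend only on $g_1,\dots,g_i$. The vector $\bar g_i$ is standard Gaussian and independent of these. By (T1) and our choice of $C_H$,
$$\mathbb E\max_\Omega\langle u,g\rangle\le C+L\sum_{i<n}\kappa_i\,\mathbb E\,w(D_i).\tag{11}$$

### B.3 Radii and widths of the reachable sets

Let $R_i=\max_{x\in K_i}\|x\|$, and let the scenario $\omega^\circ$ attain $U$. By (6), its path solves (1) with noise $g+v-u^\circ$. Thus
$$x_i^\circ=G_i^\circ+q^ix^\circ+\sum_{l<i}\varepsilon q^{i-1-l}f_l^\circ,\qquad\|G_i^\circ\|\le\Big\|\sqrt\varepsilon\,\Sigma\sum_{j\le i}q^{i-j}g_j\Big\|+LU,$$
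where we used the Cauchy–Schwarz inequality and $\varepsilon\sum_{j\ge0}q^{2j}\le1$.

For any other scenario, add to this identity the expression of $x_i-x_i^\circ$ given by (7). This replaces $x^\circ$ by a convex combination of $x^\circ$ and $x$, and each $f_l^\circ$ by a convex combination of $f_l^\circ$ and $f_l$. Hence
$$R_i\le\|G_i^\circ\|+q^iR+\sum_{l<i}\varepsilon q^{i-1-l}\big(L\sqrt d+(1-\mathfrak c)R_l\big).$$
With $A=\sqrt d+\mathbb EU$, Lemma A.1 yields
$$\mathbb ER_i\le CA+\lambda^iR.\tag{12}$$

We turn to the widths. By (7) and Minkowski additivity,
$$w(K_i)\le q^iR\sqrt d+\sum_{l<i}\varepsilon q^{i-1-l}w(D_l).\tag{13}$$
For $x,x'\in K_l$, Assumptions 2 and 3 and convexity of the square give
$$\|f(x,a)-f(x',a')\|^2\le(1-\mathfrak c)\|x-x'\|^2+\frac{4L^2}{\mathfrak c}(\sqrt d+R_l)^2\|a-a'\|^2.$$
Apply (T1), recalling that $a_l$ is prescribed when $l\ge n-t$. As $\sqrt{1-\mathfrak c}\le1-\mathfrak c/2$,
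$$w(D_l)\le(1-\tfrac{\mathfrak c}2)\,w(K_l)+C(\sqrt d+R_l)\,w\,\mathbf 1_{\{l<n-t\}}.\tag{14}$$
Take expectations in (13) and (14), insert (12), and use Lemma A.1. We obtain
$$\mathbb E\,w(D_i)\le C\mathbf 1_{\{t<n\}}Aw\,\lambda^{(i-n+t)_+}+CR(\sqrt d+w)(1+\varepsilon n)\lambda^i.$$
Now $\lambda^{(i-n+t)_+}\le\lambda^t\lambda^{-(n-i)}$ and $\lambda^i=\lambda^n\lambda^{-(n-i)}$. Combining (5), (10) and (11) gives
$$\log Z_M\le C\big(1+w/\sqrt d\big)+C\mathbf 1_{\{t<n\}}\lambda^tw\,(\sqrt d+\mathbb EU)-\tfrac12(\mathbb EU)^2.$$
Maximising over the value of $\mathbb EU$ and letting $M\to\infty$ proves (9).

### B.4 Collecting the bounds

In case (A), take $t=0$.

In case (F), we have $w\le\sqrt{2\log k}\le\sqrt{2d}$. Summing over the $k^t$ values of the last $t$ actions gives
$$\log\nu^{(n)}(\mathbb R^d)\le t\log k+C+C\mathbf 1_{\{t<n\}}\lambda^t\,y\log k.$$
Choose $t=\min\{n,\lceil2(\mathfrak c\varepsilon)^{-1}\log(1+\varepsilon y)\rceil\}$. Then $t\log k\le C\Lambda$ by (2). If $t<n$, we also have
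$$\lambda^ty\le\frac y{1+\varepsilon y}\le\varepsilon^{-1}\log(1+\varepsilon y),$$
so the last term is at most $C\Lambda$. ∎

## C Regret Analysis

We prove Theorem 3.1. Let $N=\lceil T/\varepsilon\rceil$ and $\bar N=p^2m\ge N$, and follow the algorithm for $\bar N$ steps. We have $1\le\varepsilon m\le C\ell$.

We work on the intersection of a bounded number of events, each failing with probability at most a small multiple of $\delta$. The first, from Proposition 4.1, is that $\|X_n\|\le R$ for all $n\le\bar N$. On $\mathcal B(R)\times\mathbb A$, every $e_\theta$ is at most $4R$.

### C.1 Confidence sets and optimism

Let $E_n(\theta)=\varepsilon\sum_{i<n}e_\theta(X_i,a_i)^2$. Expanding the squares gives
$$\mathcal L_n(\theta)-\mathcal L_n(\theta^*)=E_n(\theta)-2\sqrt\varepsilon\sum_{i<n}\big\langle(\mu_\theta-\mu_{\theta^*})(X_i,a_i),\Sigma\xi_{i+1}\big\rangle.$$
By (T3) and a union bound, for all $n$ and all $\theta\in\Theta_0$,
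$$\big|\mathcal L_n(\theta)-\mathcal L_n(\theta^*)-E_n(\theta)\big|\le\tfrac12E_n(\theta)+C\log(2\mathcal N/\delta).\tag{15}$$
Let $\bar\theta\in\Theta_0$ be within $1/T$ of $\theta^*$. Then $E_{\bar N}(\bar\theta)\le C\ell$. If $C_2$ is large enough, (15) gives, for all $n\le\bar N$,
$$\bar\theta\in\mathcal C_n,\qquad E_n(\theta)\le C\beta\quad\text{for all }\theta\in\mathcal C_n.\tag{16}$$

Next, sum the upper bound on (3) for $\bar\theta$ along the true optimal policy. This gives $\rho^*_{\theta^*}\le\rho^*_{\bar\theta}+L_W\sup_n\mathbb E\,e_{\bar\theta}(X_n,a_n)$. Outside $\mathcal B(R)$ we have $e_{\bar\theta}\le4\|x\|$, so Proposition 4.1 with $t=3\ell$ bounds this expectation by $C/T$. By (16), every selected model with $j<p$ satisfies $\rho^*_{\theta_j}\ge\rho^*_{\theta^*}-C/T$.

### C.2 Regret decomposition

By Poisson concentration, $\mathcal R_T$ is within $C\ell\sqrt T$ of $\varepsilon\sum_{n<N}(\rho^*_{\theta^*}-r(X_n,a_n))$. Let $j(n)$ be the episode of step $n$, and write $e_j=e_{\theta_j}$. Apply the lower bound on (3) with $\theta_{j(n)}$ at each step.

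The terms $W_{\theta_j}(X_{n+1})-W_{\theta_j}(X_n)$ telescope to at most $2L_WR$ per episode. The terms $PW_{\theta_j}(X_n,a_n)-W_{\theta_j}(X_{n+1})$ are sub-Gaussian martingale differences with variance proxy $C\varepsilon$, so their sum is at most $C\sqrt{T\ell}$. Hence
$$\mathcal R_T\le C(R+\ell)\sqrt T+L_W\,\varepsilon\sum_{n<\bar N}e_{j(n)}(X_n,a_n).\tag{17}$$

### C.3 From the trajectory to conditional laws

For $b\ge1$, define
$$\hat\nu_b=\frac{\mathbf 1_{\{\|X_{(b-1)m}\|\le R\}}}m\sum_{i=bm}^{(b+1)m-1}\mathbf 1_{\{\|X_i\|\le R\}}\,\delta_{(X_i,a_i)},\qquad\nu_b=\mathbb E[\hat\nu_b\mid\mathcal F_{(b-1)m}],$$
and set $\hat\nu_0=\nu_0=0$. Let $\nu$ be the restriction of $m^{-1}\sum_{n=m}^{2m-1}\nu^{(n)}$ to $\mathcal B(R)$. By Proposition 4.3, it dominates the state marginal of every $\nu_b$, and its mass satisfies $|\nu|\le Ce^{C\Lambda}$.

The measure $\hat\nu_b$ is $\mathcal F_{(b+1)m}$-measurable. We may therefore apply (T3) to even and odd blocks separately. For all $\theta\in\Theta_0$ and all $b'$, this gives
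$$\sum_{b<b'}\int e_\theta^2\,d\nu_b\le2E_{b'm}(\theta)+CR^2\log(2\mathcal N/\delta).\tag{18}$$
Let $V_j$ be the sum of the $\nu_b$ over episode $j$. By (16) and (18),
$$\sum_{i<j}\int e_j^2\,dV_i\le CR^2\beta.\tag{19}$$

If block $b$ is not the first of its episode, its model is $\mathcal F_{(b-1)m}$-measurable. Apply (T3) to these blocks, and bound the error by $4R$ on the $p$ others. We get
$$\varepsilon\sum_{n<\bar N}e_{j(n)}(X_n,a_n)\le C\ell\Big(Rp+R\ell+\sum_{j<p}\int e_j\,dV_j\Big).\tag{20}$$

### C.4 Bounding the prediction error

Among the vectors $(1,a)$, $a\in\mathbb A$, choose a basis of their span with maximal volume, as in [22]. It has $k'\le k+1$ elements. By Cramer's rule, the coordinates $\varphi(a)$ of $(1,a)$ in this basis lie in $[-1,1]^{k'}$. Since the drifts are affine in $a$, we can write $e_j(x,a)=\|M_j(x)\varphi(a)\|$. The columns of $M_j(x)$ have norm at most $4R$ on $\mathcal B(R)$.

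Disintegrate $V_j(dx,da)=v_j(x,da)\,\nu(dx)$, with $v_j(x,\mathbb A)\le p$. For each $x$, define
$$Q_j=\int\varphi\varphi^\top v_j(x,da),\qquad S_j=I+\sum_{i<j}Q_i,$$
$$t_j=\min\{1,\operatorname{Tr}(S_j^{-1}Q_j)\},\qquad z_j=\operatorname{Tr}(M_jS_jM_j^\top).$$
Since $\det S_{j+1}\ge(1+t_j)\det S_j$, we have
$$\sum_{j<p}t_j\le2\log\det S_p\le D:=2k'\log(1+p^2).$$
By (19), we also have $\int z_j\,d\nu\le CR^2(k'|\nu|+\beta)$.

If $t_j<1$, then $\int e_j^2\,v_j(x,da)=\operatorname{Tr}(M_jQ_jM_j^\top)\le t_jz_j$. Otherwise we use $e_j\le4R$. In both cases,
$$\int e_j\,v_j(x,da)\le4Rp\,t_j+\sqrt{p\,t_jz_j}.$$
Sum over $j$, integrate against $\nu$, and apply the Cauchy–Schwarz inequality:
$$\sum_{j<p}\int e_j\,dV_j\le CRp\Big(D|\nu|+\sqrt{D|\nu|\beta}\Big).$$
Insert this into (20) and (17), with $R\le C\sqrt{d\ell}$, $D\le Ck\ell$ and $\beta\le C\ell\log(2\mathcal N)$. This proves Theorem 3.1. ∎

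## D Lower Bound

We prove Theorem 3.2. Let $y_0=2^{18}$ and take $c\le y_0^{-2}$, so that $y\ge y_0$ and $d$ is large. Write $\varkappa=\sqrt{\log k}\ge1$.

### D.1 The instances

Set
$$s=\Big\lceil\frac{y_0}{\varepsilon y}\Big\rceil,\qquad h=\varepsilon s,\qquad J=\Big\lfloor\frac{\log(hy)}{2h}\Big\rfloor.$$
Then $hy\ge y_0$ and $h\le2$. It follows that
$$hy\,e^{-hJ}\ge512,\qquad\frac{\log(hy)}{4h}\le J\le\frac y4.\tag{21}$$
If $\varepsilon y\ge y_0$, then $h=\varepsilon$. Otherwise $hy\le2y_0$, so $J\ge y/y_0$. In both cases, $J\log k\ge\Lambda/y_0$.

Split the state as $(x,x',z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R$, with $d_1,d_2\ge d/3$. Choose unit vectors $v_1,\dots,v_k\in\mathbb R^{d_1}$ with $|\langle v_a,v_b\rangle|\le4/y$ for $a\ne b$. Normalised random sign vectors have this property with positive probability, since each pair fails with probability at most $2k^{-8/3}$.

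Let $\Theta=\{1,\dots,k\}^J$, so that $\log|\Theta|\le y\log k\le d$. Take $\Sigma=I$ and $r=\tanh z$. For a number $\Delta\le1/8$ chosen below, define
$$\psi_\theta(x)=\min\Big\{1,\big(\min_{i\le J}\langle x,v_{\theta_i}\rangle-16\varkappa\big)_+\Big\},\qquad\Gamma(x')=\tfrac18\min\{\|x'\|,\sqrt d/2\},$$
$$\mu_\theta\big((x,x',z),a\big)=-\tfrac12(x,x',z)+\big(\Gamma(x')v_a,\;0,\;\Delta\psi_\theta(x)\big).$$
Each $f_\theta$ is $5/8$-Lipschitz and vanishes at the origin, so Assumptions 1 and 2 hold.

Let $\bar q=1-\varepsilon/2$. Under any control,
$$x_n=G_n+\sum_a\alpha_{n,a}v_a,\qquad z_n=G_n^z+\Delta\eta_n,$$
where
$$\alpha_{n,a}=\varepsilon\sum_{l<n}\bar q^{\,n-1-l}\Gamma(x_l')\mathbf 1_{\{a_l=a\}},\qquad\eta_n=\varepsilon\sum_{l<n}\bar q^{\,n-1-l}\psi_\theta(x_l)\in[0,2].$$
The processes $G$, $x'$ and $G^z$ are independent, centred, Gaussian, and unaffected by the control. Their coordinates are independent, with a common variance that increases to a limit in $[1,4/3]$. Since $\sum_a\alpha_{n,a}\le\sqrt d/8$,
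$$\big|\langle x_n,v_b\rangle-\alpha_{n,b}-\langle G_n,v_b\rangle\big|\le\varkappa/2\qquad\text{for all }b.\tag{22}$$

### D.2 An informed agent has gain at least $\Delta/8$

Cycle through $\theta_1,\dots,\theta_J$, playing each for $s$ steps. Let
$$S_n=\varepsilon\sum_{l<n}\bar q^{\,n-1-l}\big(\sqrt d/16-\Gamma(x'_l)\big).$$
For $n\ge Js$, each $\theta_i$ was played at least $s$ times in the last $Js$ steps. As $\bar q\ge e^{-\varepsilon}$, (21) gives
$$\alpha_{n,\theta_i}\ge\frac{\sqrt d}{16}\,he^{-hJ}-S_n\ge32\varkappa-S_n.$$

By Chebyshev's inequality, $\lim_l\mathbb P(\|x_l'\|<\sqrt d/2)\le96/d$. Hence $\limsup_n\mathbb ES_n\le12/\sqrt d$, and $\mathbb P(S_n>1)\le1/4$ for large $n$. Also, $\mathbb P(\min_b\langle G_n,v_b\rangle<-8\varkappa)\le k^{-23}\le1/4$. Outside these two events, (22) gives $\psi_\theta(x_n)=1$. Therefore $\liminf_n\mathbb E\eta_n\ge1$.

For $0\le t\le1/4$, symmetry and differentiation in $t$ give
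$$\mathbb E\tanh(G^z_n+t)\ge t\,\mathbb P(|G_n^z|\le1)\cosh^{-2}(5/4)\ge t/8.$$
Under this control, $\eta_n$ is independent of $G^z_n$. It follows that $\rho^*_\theta\ge\Delta/8$.

### D.3 A state tests few parameters

Call $b$ *raised* at step $n$ if $\langle x_n,v_b\rangle>16\varkappa$. By (22), a raised index has $\alpha_{n,b}>7\varkappa$ or $\langle G_n,v_b\rangle>8\varkappa$. At most $y/56$ indices are of the first kind.

Any $J$ distinct indices satisfy $\|\sum v_b\|^2\le J+4J^2/y\le2J$. If they are all of the second kind, then $\langle G_n,\sum v_b\rangle>8J\varkappa$, which has probability at most $k^{-12J}$. By a union bound, with probability at least $1-k^{-J}$, fewer than $J$ indices are of the second kind. On this event, at most $y\le\sqrt k$ indices are raised.

Now $\psi_\theta(x_n)>0$ requires every $\theta_i$ to be raised. Let $\mathbb E_0$ refer to the given algorithm run on the system with $\Delta=0$, and let $M=k^{J/2}/2\ge64$. For every $n$, conditionally on the clock,
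$$\frac1{|\Theta|}\sum_\theta\mathbb E_0\,\psi_\theta(x_n)\le k^{-J/2}+k^{-J}\le\frac1M.\tag{23}$$

### D.4 Change of measure

We conclude by the bandit argument of [23]. Condition on the clock, and put $t=\varepsilon N_T$ and $O_\theta=\varepsilon\sum_{n<N_T}\psi_\theta(x_n)\in[0,t]$. Since $\tanh$ is $1$-Lipschitz and $\mathbb E\tanh G_n^z=0$, the expected reward in model $\theta$ is at most $2\Delta\,\mathbb E_\theta O_\theta$.

For the laws of the first $N_T$ transitions, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac12\Delta^2\,\mathbb E_0O_\theta$. By Pinsker's inequality, Jensen's inequality and the bound in equation (23),
$$\frac1{|\Theta|}\sum_\theta\mathbb E_\theta O_\theta\le\frac tM+\frac{\Delta\,t^{3/2}}{2\sqrt M}.$$
Over the clock, $\mathbb Et=T$ and $\mathbb Et^{3/2}\le2T^{3/2}$. The expected regret, averaged over $\theta$, is therefore at least
$$\Delta T\Big(\frac18-\frac2M-2\Delta\sqrt{T/M}\Big).$$
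With $\Delta=\frac1{64}\min\{1,\sqrt{M/T}\}$, this is at least $2^{-10}\min\{T,\sqrt{MT}\}$. As $J\log k\ge\Lambda/y_0$, Theorem 3.2 follows. ∎

## E Exploration by Repeated Actions

Here $s$ is the holding length of Section 3, $h=\varepsilon s\le2$, and $H=H(R)\le C\log(2d)$. A *hold* is a run of $s$ steps starting at a multiple of $s$. By (2), we have $h^{-1}\log k\le C\Lambda$. If $s>1$, then $\varepsilon y<1$ and $1/y\le h\le2/y$, so that $dh\le C\Lambda$ as well.

### E.1 Proof of Proposition 4.4

We may assume that the control is deterministic. Use the variables of Section B.1, with $u$ and $x_i=X_i$ computed along its trajectory.

Let $\mathcal S$ be the set of sequences $b=(b_0,\dots,b_n)$ that are constant on holds, and let $\mathcal S_a$ be the subset with $b_n=a$. Then $\log|\mathcal S|\le CH\Lambda$. For $b\in\mathcal S_a$, let $u^b$ and $x_i^b$ be given by (6) for the scenario $(x',b_0,\dots,b_{n-1})$ and the same $\zeta$.

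By Proposition 4.1 and Lévy's inequality, the following event has probability at least $1-\alpha$: all $x_i$ have norm at most $C\sqrt d$, and any two $x_i$ in the same hold are within $C\sqrt{dh}$ of each other. We claim that on this event,
$$\min_{b\in\mathcal S_a}\|u-u^b\|^2\le CH^3\Lambda.\tag{24}$$

*Sampling a sequence.* Fix the trajectory. On the hold containing $n$, set $b_i=a$. On each earlier hold, independently, copy the action played at a uniformly chosen step of that hold. Write $\|\cdot\|_2$ for the root mean square norm over these choices. For $i<n$, decompose
$$f(x_i,a_i)-f(x_i^b,b_i)=\chi_i+\chi_i',\qquad\chi_i=f(x_i,a_i)-f(x_i,b_i).$$
Then $\|\chi_i\|\le C\sqrt d$ and $\|\chi_i'\|\le(1-\mathfrak c)\|x_i-x_i^b\|$. If $s=1$, all $\chi_i$ vanish, and every term involving $h$ below can be dropped.

The sums $\varepsilon\sum\chi_i$ over complete holds are independent and have norm at most $Ch\sqrt d$. The mean of such a sum is $\frac\varepsilon s\sum_{i,i'}(f(x_i,a_i)-f(x_{i'},a_i))$, whose norm is at most $Ch\sqrt{dh}$. An interval $I\subset[0,n)$ consists of complete holds and at most two partial ones. With $t=\varepsilon|I|\le CH$, we obtain
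$$\Big\|\varepsilon\sum_{i\in I}\chi_i\Big\|_2\le C\sqrt d\,\min\{t,\sqrt{Hht}\}.\tag{25}$$
By summation by parts, (25) remains true if the $\chi_i$ carry non-decreasing weights in $[0,1]$.

*Comparing the paths.* The weights $q^{i-1-l}\sigma_i^2/\sigma_l^2$ in (7) are non-decreasing in $l$ and at most $1$. Thus (25) and Lemma A.1 give
$$\|x_i-x_i^b\|_2\le C\big(H\sqrt{dh}+\lambda^iR\big).$$

*Comparing the shifts.* The vector $(\gamma_j\mathbf 1_{\{j>i\}})_j$ has norm $\sigma_i$. By (5) and (6), the initial states and the $\chi_i'$ contribute at most
$$C+L\sum_{i<n}\kappa_i\|\chi_i'\|_2\le C\big(1+H\sqrt{dh}\big)$$
to $\|u-u^b\|_2$.

For the $\chi_i$, split the indices into
$$I_0=\{i:\varepsilon(n-i)>1\},\qquad I_l=\{i:2^{-l}<\varepsilon(n-i)\le2^{1-l}\}\quad(l\ge1).$$
On $I_l$, the weights $q^{n-1-i}/\sigma_i^2$ in (6) are non-decreasing and, by (4), at most $C2^l$. These indices affect only the coordinates $j>\min I_l$, over which $\sum\gamma_j^2\le C2^{-l}$.

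By (25), $I_0$ therefore contributes at most $CH\sqrt{dh}$. For $l\ge1$, $I_l$ contributes at most $C\sqrt d\min\{2^{-l/2},\sqrt{Hh}\}$. Since $1/h\le y\le2\sqrt d$, these contributions sum to at most $CH^{3/2}\sqrt{dh}$. Some $b$ does as well as the mean square, which proves (24).

*Comparing the laws.* Let $Z$ and $Z^b$ be the densities (8) of the given control and of the open-loop control $b$. Since $\zeta=\xi+u$,
$$\log(Z/Z^b)=\langle u-u^b,\xi\rangle+\tfrac12\|u-u^b\|^2.$$
For each fixed $b$, the process $u-u^b$ is predictable. By (T3), with probability at least $1-\alpha$, the right-hand side is at most $\|u-u^b\|^2+\log(|\mathcal S|/\alpha)$ for all $b\in\mathcal S_a$.

Together with (24), this gives $Z\le\alpha^{-1}|\mathcal S|e^{CH^3\Lambda}\sum_{b\in\mathcal S_a}Z^b$ outside an event of probability at most $2\alpha$. Multiply by $\phi(Y_n)$ and integrate against $\mathbb G$. The holding control is uniform on $\mathcal S$, so the proposition holds with $K=|\mathcal S|^2e^{CH^3\Lambda}$. ∎

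### E.2 Proof of Theorem 3.3

Take $R=C_0\sqrt d$ with $C_0$ a large constant. Let $m$ be a multiple of $s$ with $H\le\varepsilon m\le H+2$, and define the measures $\nu_b$ of Section C.3 for the holding control.

Call a block $b\ge1$ *good* if $\|X_{(b-1)m}\|\le R$. By Proposition 4.1 and Markov's inequality, with probability at least $1-e^{-d}/2$, at least $cT/H$ complete blocks are good.

Inequalities (15) and (18) did not require the trajectory to stay in $\mathcal B(R)$. Apply them with $\Theta_0=\Theta$ and total failure probability $e^{-d}/2$. Since $\mathcal L_N(\hat\theta)\le\mathcal L_N(\theta^*)$, they show that some good block satisfies
$$\int e_{\hat\theta}^2\,d\nu_b\le CHd^2\log(2|\Theta|)/T.\tag{26}$$

Now hold $\hat\theta$ fixed. Consider a fresh trajectory of the true system under any control, and a step $n\ge2m$. For each $n'\in[m,2m)$, condition on the past at step $n-n'$. Apply Proposition 4.4 over the remaining $n'$ steps, with $x'$ the observed state $X_{(b-1)m}$ and
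$$\phi=(4R)^{-2}\,e_{\hat\theta}(\cdot,a)^2\,\mathbf 1_{\mathcal B(R)}.$$
Summing over $a$ and averaging over $n'$ gives
$$\mathbb E\,e_{\hat\theta}(X_n,a_n)^2\le\frac{\eta^2}{16L_W^2}+32k\alpha R^2+\frac K\alpha\int e_{\hat\theta}^2\,d\nu_b.$$
The first term accounts for $X_n$ or $X_{n-n'}$ lying outside $\mathcal B(R)$. It follows from Proposition 4.1, since $\eta\ge e^{-d}$ and $C_0$ is large.

Choose $\alpha=\eta^2/(512kL_W^2R^2)$, which is at least $e^{-C_0d}$ for large $C_0$. By (2), (26) and the condition on $T$, the right-hand side is at most $\eta^2/(4L_W^2)$. This estimate does not involve the reward.

Finally, sum the upper bound on (3) along $\pi_{\theta^*}$ to get $\rho^*_{\theta^*}\le\rho^*_{\hat\theta}+\eta/2$. Sum the lower bound along $\pi_{\hat\theta}$ to see that its true gain is at least $\rho^*_{\hat\theta}-\eta/2$. These two inequalities prove Theorem 3.3. ∎
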